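\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hp}{\hat p}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\newcommand{\inacc}{\textsf{inaccurate}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\Hyb}{\mathsf{Hyb}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\two}{\mathbf{2}}

\title{Optimal Bounds for Augmented Closeness Testing\\ with Arbitrary Hints}
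\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much side information it takes to speed up closeness testing of two unknown distributions $p$ and $q$ over $[n]$. Aliakbarpour, Indyk, Rubinfeld, and Silwal showed that a prediction within total variation distance $\alpha$ of $p$ brings the sample complexity to $\Theta(\sqrt n/\epsilon^2+n^{2/3}\alpha^{1/3}/\epsilon^{4/3})$. Their experiments suggest that other kinds of information, such as the locations of heavy elements, help further. We allow the tester any $b$ additional bits about $p$, and prove that the sample complexity becomes
\[
\Theta\left(\frac{\sqrt n}{\epsilon^2}+\min\left(\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}},\ \frac{\alpha n}{\epsilon^2\sqrt b\,\log(2+\alpha^2n/b)}\right)\right).
\]
The lower bound holds for every randomized sketch of $p$, even one that is guaranteed to be correct. The matching algorithm remains sound when the bits are chosen maliciously. The logarithm is the gain from a shared random seed: without a seed, and outside a polylogarithmic window of values of $b$, it disappears and a coarse histogram is an optimal hint. We also obtain tight trade-offs between proof length and sample complexity for proofs of proximity for closeness. Our hard instance is a randomly labeled Zipf-like distribution.
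\end{abstract}

\tableofcontents

\section{Introduction}
In closeness testing, we receive samples from two distributions $p$ and $q$ over $[n]$ and must tell whether they are equal or $\epsilon$-far. The task takes $\Theta(\sqrt n/\epsilon^2+n^{2/3}/\epsilon^{4/3})$ samples~\cite{BFRSW,Val11,CDVV}. The first term is needed even if $p$ is known exactly~\cite{Pan08}. The second is the price of not knowing $p$, so one may hope to reduce it with prior knowledge.

Aliakbarpour, Indyk, Rubinfeld, and Silwal~\cite{AIRS} gave a model for such knowledge. Their tester receives a predicted distribution $\hp$ and a suggested accuracy $\alpha$, and it may decline to answer if $\hp$ is not $\alpha$-close to $p$. They proved that the second term shrinks by a factor of $\alpha^{1/3}$, and by no more. In their experiments on network traffic, however, predictions that were far from $p$ still helped, because they pointed to the heavy elements of $p$. Their lower bound does not limit this effect, since it uses a uniform prediction that points to nothing.

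There are many things one could tell a tester besides $\hp$: a list of heavy hitters, totals over regions, the exact collision probability of $p$, a linear sketch, or the weights of a trained model. In this work we determine how far the bound of~\cite{AIRS} can be improved by all such means.

\paragraph{Measuring the size of a hint.} We place no restriction on the form of the extra information, which we call a \emph{hint}, and charge only for its length in bits. The prediction $\hp$ remains free. The case $\alpha=1$ is the setting with a hint and no prediction.

\subsection{Our approach and problem formulation}
A hint is produced by an encoder that knows $p$ and $\hp$ exactly. To cover sketches, we let the encoder and the tester share a random \emph{seed}, such as a hash function, which is independent of the distributions.

\begin{definition}[Hinted tester]\label{def:hinted}
An $(\alpha,\epsilon,b)$-\emph{hinted tester} consists of a random seed $\omega$, an encoder $\Enc(p,\hp,\omega)\in\{0,1\}^b$, and a randomized algorithm. The algorithm receives $\hp$, $\omega$, a string $z\in\{0,1\}^b$, and at most $s$ samples from each of $p$ and $q$. It outputs \accept, \reject, or \inacc. For all $p,q,\hp$ over $[n]$ we require:
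\begin{itemize}
\item If $\tv{p-\hp}\le\alpha$ and $z=\Enc(p,\hp,\omega)$, then $\Pr[\inacc]\le0.1$.
\item If $p=q$ and $z$ is any function of $\omega$, then $\Pr[\reject]\le0.1$.
\item If $\tv{p-q}>\epsilon$ and $z$ is any function of $\omega$, then $\Pr[\accept]\le0.1$.
\end{itemize}
The probabilities are over the seed, the samples, and the algorithm's private coins. The tester is \emph{unseeded} if $\omega$ is constant.
\end{definition}

With no hint, this is the augmented tester of~\cite{AIRS}. We prove our lower bounds for an easier task, in which both sources of information are known to be reliable.

\begin{definition}[Trusting tester]\label{def:trusting}
An $(\alpha,\epsilon,b)$-\emph{trusting tester} has the same components, but is only run when $\tv{p-\hp}\le\alpha$ and $z=\Enc(p,\hp,\omega)$. It must accept with probability at least $2/3$ if $p=q$, and at most $1/3$ if $\tv{p-q}>\epsilon$.
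\end{definition}

\begin{remark}
Every hinted tester is a trusting tester. We treat only closeness, because hints are of no interest for identity and uniformity testing. There, one trusted bit gives away the answer, while the hint that goes with the case $p=q$ can be computed by the tester itself.
\end{remark}

\subsection{Our results}
Our main result settles the sample complexity, up to a constant factor, in all four parameters.

\begin{theorem}[Informal version of Theorem~\ref{thm:seeded}]
Closeness testing with an $\alpha$-accurate prediction and a $b$-bit hint, trusted or not, has sample complexity
\[
\Theta\left(\frac{\sqrt n}{\epsilon^2}+\min\left(\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}},\ \frac{\alpha n}{\epsilon^2\sqrt b\,\log(2+\alpha^2n/b)}\right)\right).
\]
\end{theorem}

Let $b^*=n^{2/3}\alpha^{4/3}/\epsilon^{4/3}$. The theorem says that no hint of $O(b^*/\log^2n)$ bits improves the bound of~\cite{AIRS} by more than a constant factor. When that bound is $\omega(\sqrt n/\epsilon^2)$, bringing it down to $O(\sqrt n/\epsilon^2)$ takes $\Theta(\alpha^2n)$ bits. It also says that a guarantee that the hint is correct is worth only a constant factor. A seed is worth more.

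\begin{theorem}[Informal version of Theorem~\ref{thm:unseeded}]
If $b\le b^*/\log^2n$ or $b\ge b^*\log^{4/3}n$, the sample complexity with an unseeded hint, trusted or not, is
\[
\Theta\left(\frac{\sqrt n}{\epsilon^2}+\min\left(\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}},\ \frac{\alpha n}{\epsilon^2\sqrt b}\right)\right),
\]
and it is attained by a histogram with at most $b/2$ cells.
\end{theorem}

For the remaining values of $b$, our unseeded bounds differ by a factor of $O(\log^{2/5}n)$, and we do not close this gap. Table~\ref{tab:main} shows some special cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Sample complexity for constant $\alpha$ and $\epsilon$.}\label{tab:main}
\begin{tabular}{|l|c|c|}
\hline
Hint length & Unseeded & Seeded\\
\hline
no hint~\cite{AIRS} & $\Theta(n^{2/3})$ & $\Theta(n^{2/3})$\\
$b\le n^{2/3}/\log^2n$ & $\Theta(n^{2/3})$ & $\Theta(n^{2/3})$\\
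$b=n^\kappa$ for fixed $\kappa\in(2/3,1)$ & $\Theta(n/\sqrt b)$ & $\Theta\big(n/(\sqrt b\log n)\big)$\\
$b\ge n$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Consequences for proofs of proximity:} In a Merlin--Arthur proof of closeness, in the sense of~\cite{CG18}, every pair $(p,p)$ has a $b$-bit proof that is accepted with probability at least $2/3$. On an $\epsilon$-far pair, no proof is accepted with probability above $1/3$. Such a system is an unseeded trusting tester with $\alpha=1$, and an unseeded hinted tester with $\alpha=1$ is such a system. Hence, for $n^{2/3}\epsilon^{-4/3}\log^{4/3}n\le b\le n$, the optimal number of samples $s$ satisfies $b\,s^2=\Theta(n^2/\epsilon^4)$. In the same way, Theorem~\ref{thm:seeded} gives the optimal trade-off for every $b$ when the verifier may first publish random coins free of charge.

\subsection{Related works}
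To our knowledge, no earlier lower bound for closeness testing exceeded $\sqrt n/\epsilon^2$ for hints of length $n^{2/3}$ or more, even untrusted ones. The closest results are the following.
\begin{itemize}
\item \emph{Augmented testing.} The model of~\cite{AIRS} has been extended to private testing~\cite{ABCR} and to independence testing~\cite{AAS}. In these works, the tester's side information is a predicted distribution and a suggested accuracy. The case $b=1$ of our lower bound recovers the closeness lower bound of~\cite{AIRS} for small $\epsilon$.
\item \emph{Proofs of proximity.} Chiesa and Gur~\cite{CG18} simulate a Merlin--Arthur verifier by a tester with $O(bs)$ samples. For closeness at constant $\epsilon$, this argument gives $s=\Omega(n^{2/3}/b)$. Once $b\ge n^{1/6}$, that is no better than the bound $\Omega(\sqrt n)$, which holds for all interactive proofs~\cite{CG18,CPSTY}. Jeronimo, Magrafta, Slote, and Wu~\cite{JMSW} prove a stronger, additive bound for a different problem, the support size of flat distributions. Both results concern untrusted proofs.
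\item \emph{Communication and memory.} Andoni, Malkin, and Nosatzki~\cite{AMN} show that two parties, holding $s$ samples of $p$ and of $q$ respectively, need $\tilde\Theta(n^2/s^2)$ bits to test closeness at constant $\epsilon$. A streaming algorithm with a similar trade-off appears in~\cite{DGKR}. The expression resembles ours, but those results concern $s=\Omega(n^{2/3})$, where our tester needs no hint. Our sender knows $p$ exactly, and our receiver has samples from both distributions.
\end{itemize}

\paragraph{Techniques that we build on:} Our algorithms use the flattening of Diakonikolas and Kane~\cite{DK16}, its prediction-based form from~\cite{AIRS}, and the $\ell_2$ statistic of~\cite{CDVV}. Hiding the perturbation of Paninski~\cite{Pan08} behind heavy elements is the classical route to closeness lower bounds~\cite{BFRSW,Val11,CDVV}, and we draw the masses independently as in~\cite{DK16}. Bounding a divergence by the information in a message is the method of testing against independence~\cite{AC86}; see~\cite{HLPS} for correlated bits. Revealing random coordinates to weaken the dependence among the others is known as pinning or correlation rounding~\cite{Mon08,RT12}.

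\subsection{Notation and organization}
\paragraph{Notation:} Throughout, $n\ge2$ and $b\ge1$ are integers, $\alpha\in(0,1]$, and $\epsilon\in(0,1)$. We write
\[
s_0=\frac{\sqrt n}{\epsilon^2},\qquad s_\alpha=\frac{n^{2/3}\alpha^{1/3}}{\epsilon^{4/3}},\qquad s_b=\frac{\alpha n}{\epsilon^2\sqrt b},\qquad R=\frac{\alpha^2n}{b},\qquad L=\log_2(2+R).
\]
Note that $s_b=s_0\sqrt R=s_\alpha\sqrt{b^*/b}$. The uniform distribution over $[n]$ is $U_n$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$, and $x_{-i}$ is $x$ without coordinate $i$. Entropy $H$, mutual information $I$, and the divergence $\KL$ are in nats.

\paragraph{Organization:} Section~\ref{sec:overview} explains the ideas informally. Section~\ref{sec:main} states the theorems, with the upper bounds in Section~\ref{sec:UB} and the lower bounds in Section~\ref{sec:LB}. Appendix~\ref{sec:background} collects the existing results that we use.

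\section{Overview of our proofs}\label{sec:overview}
In this section $\alpha$ and $\epsilon$ are constants. The proofs do not rely on this discussion.

\paragraph{Upper bound without a seed:} Cut the domain into about $b$ equal intervals, and let the hint give the mass of each to precision $1/b$. Split every element into a number of copies proportional to the mass of its interval. This enlarges the domain by a constant factor and brings the squared $\ell_2$-norm of $p$ down to $O(1/b)$. An $\ell_2$ test then needs $O(n/\sqrt b)$ samples.

\paragraph{Upper bound with a seed:} A seed lets the encoder spend all its bits on a random $\rho$ fraction of the domain. It can then describe lighter elements, but the tester sees less of the difference between $p$ and $q$. The two effects cancel. The cost is about $wn/\sqrt b$, where $w$ is the mass of the elements whose probabilities are near the cutoff of the description. There are $\Theta(L)$ scales to choose from, so at one of them $w=O(1/L)$.

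\paragraph{Why the usual hard instance fails:} The classical instance has $n^{2/3}$ heavy elements, whose collisions mask a small excess of collisions among the light ones. A hint can list all heavy elements in a subdomain of size about $bn^{1/3}$, and testing on the rest of that subdomain takes about $n^{5/6}/\sqrt b$ samples. So slightly more than $n^{1/3}$ bits already help on this instance. Our seeded algorithm shows what is missing: a hard distribution must have mass at a constant fraction of the scales. We use levels $0,1,\dots,J$ of increasing probability, each of total mass $\Omega(1/J)$.

\paragraph{Lower bound with a seed:} The only visible effect of perturbing $q$ is to add a few collisions at level $0$. At level $J$, the same number of extra collisions would be lost in the noise, even to a tester that knows $p$. It thus suffices to show that the tester cannot notice collisions being moved from level $J$ to level $0$.

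We move them from level $j$ to level $j-1$, for all $j$ at once, so that the changes at the intermediate levels cancel. To analyze this, we give some elements a \emph{tag} $j$, which says that the element is at level $j-1$ or $j$, with equal odds. Before the move, whether a tagged element has a collision is a fair coin. After it, the coin is slightly correlated with the element's level. Detecting this correlation requires information about the level, and all the tagged elements share the same $b$ bits. Making the $J$ moves together is what gives the right power of the logarithm.

\paragraph{Lower bound without a seed:} Now $q$ may depend on the hint, so we perturb only elements about which the hint says little. The difficulty is that the tester's samples act as a seed. For example, the hint may contain parities that can be decoded only after certain heavy elements have been seen. We therefore reveal the levels of a random set of elements before choosing $q$. For a suitable density of this set, the samples unlock only a small additional part of the hint.

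\section{Augmented closeness testing with hints}\label{sec:main}
We now state our results formally.

\begin{theorem}\label{thm:seeded}
There is an $(\alpha,\epsilon,b)$-hinted tester that uses $O\big(s_0+\min(s_\alpha,\,s_b/L)\big)$ samples. If $\epsilon\le10^{-3}$, every $(\alpha,\epsilon,b)$-trusting tester uses $\Omega\big(s_0+\min(s_\alpha,\,s_b/L)\big)$ samples.
\end{theorem}

\begin{theorem}\label{thm:unseeded}
There is an unseeded $(\alpha,\epsilon,b)$-hinted tester that uses $O\big(s_0+\min(s_\alpha,s_b)\big)$ samples. If $\epsilon\le10^{-3}$, every unseeded $(\alpha,\epsilon,b)$-trusting tester uses
\[
\Omega\Big(s_0+\min\Big(s_\alpha,\ s_b,\ \big(s_\alpha^3s_b^2/L^2\big)^{1/5}\Big)\Big)
\]
samples. The two bounds match if $b\le b^*/L^2$ or $b\ge b^*L^{4/3}$, and they are always within a factor of $O(L^{2/5})$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:seeded} and~\ref{thm:unseeded}]
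Ignoring the hint gives $O(s_0+s_\alpha)$ samples by Fact~\ref{fct:AIRS}. Proposition~\ref{prop:histogram} gives $O(s_0+s_b)$ for $b\ge2$, and for $b=1$ we have $s_\alpha\le s_0^{2/3}s_b^{1/3}\le s_0+s_b$. This proves the unseeded upper bound. It also proves the seeded one when $R<4$, since then $L<3$. If $4\le R\le b$, we use Proposition~\ref{prop:seededUB}. If $R>b$, then $s_\alpha\le s_0(bR)^{1/6}\le s_0R^{1/3}=O(s_b/L)$, so Fact~\ref{fct:AIRS} suffices.

For the lower bounds, first take $p=\hp=U_n$. The hint and the samples from $p$ can then be simulated, so a trusting tester tests the uniformity of $q$. By Fact~\ref{fct:Paninski} it uses $\Omega(s_0)$ samples. At the cost of a constant factor, we may therefore assume that it uses $s\ge s_0$ samples. Proposition~\ref{prop:LB} now gives both lower bounds. The last sentence of Theorem~\ref{thm:unseeded} follows from $s_b=s_\alpha\sqrt{b^*/b}$.
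\end{proof}

\subsection{Upper bounds for closeness testing with hints}\label{sec:UB}

\subsubsection{Background on flattening}\label{sec:flatten}
Given positive integers $m_i$, \emph{flattening}~\cite{DK16} replaces each sample $i$ by a uniformly random one of $m_i$ copies of $i$. It preserves $\ell_1$-distances, and turns $\|p\|_2^2$ into $\sum_ip_i^2/m_i$. We combine it with the following standard test, which is proved in Appendix~\ref{sec:l2}.

\begin{fact}[Adapted from~\cite{CDVV}]\label{fct:l2}
Let $x$ and $y$ be the restrictions of two distributions to a known subset of their domain, without renormalization. For $B>0$ and $\zeta\in(0,1]$, there is a procedure $\textsc{Test}(B,\zeta)$ that uses $O(1/\sqrt B+\sqrt B/\zeta^2)$ samples from the two distributions and satisfies:
\begin{itemize}
\item If $\|x\|_2^2\le B$, then $\Pr[\inacc]\le0.01$.
\item If $x=y$, then $\Pr[\reject]\le0.01$.
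\item If $\|x-y\|_2\ge\zeta$, then $\Pr[\accept]\le0.01$.
\end{itemize}
\end{fact}

As in~\cite{AIRS}, we begin by flattening with the prediction, using $1+\lfloor n\hp_i\rfloor$ copies of element $i$. For the rest of Section~\ref{sec:UB}, the symbols $p,q,\hp$ denote the resulting distributions. Their domain is $[N]$ with $n\le N\le2n$, and $\hp_i\le1/n$ for every $i$. Define the \emph{heavy part} $u$ of $p$ by $u_i=p_i$ if $p_i>2/n$, and $u_i=0$ otherwise. When $u_i>0$, we have $u_i\le2(p_i-\hp_i)$. Hence
\begin{equation}\label{eq:heavy}
\tv{p-\hp}\le\alpha\quad\Longrightarrow\quad\sum_iu_i\le2\alpha.
\end{equation}

\subsubsection{Flattening from a histogram}

\begin{proposition}\label{prop:histogram}
For $b\ge2$, there is an unseeded $(\alpha,\epsilon,b)$-hinted tester that uses $O(s_0+s_b)$ samples.
\end{proposition}

\begin{proof}
Let $K=\min(\lfloor b/2\rfloor,n)$, and cut $[N]$ into $K$ intervals of length at most $\lceil N/K\rceil$. A hint is a list of non-negative integers $z_S$, one for each interval $S$, with sum at most $K$. In unary it takes at most $2K\le b$ bits. The encoder sets $z_S=\lfloor Ku(S)/(2\alpha)\rfloor$, which is a valid list by~\eqref{eq:heavy} when the prediction is accurate.

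The algorithm outputs \inacc\ on an invalid list. Otherwise, it flattens with $m_i=1+z_S$ for $i\in S$, and returns $\textsc{Test}(B,\zeta)$ with $B=2/n+4\alpha^2/K$ and $\zeta=2\epsilon/\sqrt{6n}$.

For every valid list, the new domain has size at most $N+K\lceil N/K\rceil\le6n$. By Cauchy--Schwarz, an $\epsilon$-far pair therefore has $\ell_2$-distance at least $\zeta$ after flattening. With an accurate prediction and the encoder's list, we have $m_i\ge Ku_i/(2\alpha)$, and so
\[
\sum_i\frac{p_i^2}{m_i}\le\frac2n+\frac{2\alpha}{K}\sum_iu_i\le B.
\]
Fact~\ref{fct:l2} gives all three conditions of Definition~\ref{def:hinted}. The number of samples is $O(\sqrt n+n\sqrt B/\epsilon^2)=O(s_0+s_b)$.
\end{proof}

\subsubsection{The seeded algorithm}
Assume $4\le R\le b$. Set $J=\lfloor\frac12\log_2R\rfloor=\Theta(L)$, $K=\lfloor b/3\rfloor$, and $w=14\alpha/J$. For each scale $j\in[J]$, set
\[
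\rho_j=2^{-j},\qquad\tau_j=\frac{700\,\rho_jw}{K},\qquad M_j=601\,\rho_jn,\qquad B_j=100\,\rho_j\Big(\tau_jw+\frac2n\Big).
\]
The seed specifies sets $T_1,\dots,T_J\subseteq[N]$, where $T_j$ contains each element independently with probability $\rho_j$.

A hint names a scale $j$ and describes a flattening of $T_j$, as follows. Cut $T_j$, in increasing order, into $K$ \emph{blocks} of size at most $g=\lceil|T_j|/K\rceil$. For each $k\ge1$, cut each block into $2^k$ \emph{$k$-pieces} of size at most $\lceil g/2^k\rceil$, some of which may be empty. For each block, the hint has a list of \emph{records}, followed by a $0$. A record is the string $1^k0$ followed by the $k$-bit index of a $k$-piece. We start with $m_i=1$, and each record adds $2^k$ to $m_i$ for every $i$ in its piece.

The scale takes at most $J\le b/3$ bits, and the terminating zeros take $K$ bits. Thus records of total length at most $K$ fit into the hint.

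\begin{algorithm}[ht]
\caption{A closeness tester with a prediction and a seeded hint}\label{alg:seeded}
\begin{algorithmic}[1]
\Procedure{Hinted-Closeness-Tester}{$\hp$, seed, hint, sample access to $p$ and $q$}
\State Flatten $p$ and $q$ with the prediction, as in Section~\ref{sec:flatten}.
\If{$\textsc{Test}\big(1,\ \epsilon/\sqrt{200\cdot2^J}\big)$ on $p$ and $q$ rejects}\label{line:sparse}
\State \Return \reject
\EndIf
\State Read $j$ and $(m_i)_{i\in T_j}$ from the hint.
\If{the hint is malformed or $\sum_{i\in T_j}m_i>M_j$}\label{line:size}
\State \Return \inacc
\EndIf
\State \Return $\textsc{Test}\big(B_j,\ \epsilon\rho_j/\sqrt{M_j}\big)$ on the restrictions of $p$ and $q$ to $T_j$, flattened by $m$.\label{line:final}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:seededUB}
If $4\le R\le b$, there is an encoder with which Algorithm~\ref{alg:seeded} is an $(\alpha,\epsilon,b)$-hinted tester. It uses $O(s_0+s_b/L)$ samples.
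\end{proposition}

\begin{proof}
We first describe the encoder, assuming $\tv{p-\hp}\le\alpha$. Measure the heavy mass near a threshold $\tau$ by
\[
\mu(\tau)=\sum_i\mu_i(\tau),\qquad\mu_i(\tau)=\min\big(u_i^{3/2}\tau^{-1/2},\ u_i^{1/2}\tau^{1/2}\big).
\]
Consecutive thresholds $\tau_j$ differ by a factor of two, so $\sum_j\mu_i(\tau_j)\le2u_i/(1-2^{-1/2})\le7u_i$. By~\eqref{eq:heavy}, some $j$ has $\mu(\tau_j)\le w$. The encoder picks the first such $j$, which does not depend on the seed. Write $T,\rho,\tau$ for $T_j,\rho_j,\tau_j$.

For each $i\in T$ with $u_i>\tau$, the encoder writes a record for the $k_i$-piece that contains $i$, where
\[
k_i=\Big\lceil\log_2\min\big((u_i/\tau)^{3/2},\ nu_i\big)\Big\rceil\ge1.
\]
If the records have total length more than $K$, it sends an arbitrary string.

\paragraph{Proof of correctness:} Suppose the prediction is accurate and the hint comes from the encoder. By Markov's inequality, each of the following three bounds fails with probability at most $0.01$.

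First, the record for $i$ has length $2k_i+1\le3+3\log_2(u_i/\tau)\le7\sqrt{u_i/\tau}=7\mu_i(\tau)/\tau$. The expected total length is at most $7\rho w/\tau=K/100$, so the total length is at most $K$.

Second, a record increases $\sum_{i\in T}m_i$ by at most $g+2^{k_i}\le g+2nu_i$. With at most $K$ records, we get
\[
\sum_{i\in T}m_i\le K+\big(2|T|+2n\,u(T)\big).
\]
The term in parentheses has mean at most $6\rho n$, and $K\le b\le n/R\le\rho n$. So the sum is at most $M_j$.

Third, when all records are written, every $i\in T$ satisfies $p_i^2/m_i\le\tau\mu_i(\tau)+2p_i/n$. If $u_i=0$, this holds because $p_i\le2/n$. If $0<u_i\le\tau$, it holds because $u_i^2\le\tau^{1/2}u_i^{3/2}$. If $u_i>\tau$, it follows from $m_i\ge2^{k_i}$. The sum of the right-hand sides over $T$ has mean at most $\rho(\tau w+2/n)$, so $\sum_{i\in T}p_i^2/m_i\le B_j$.

By Fact~\ref{fct:l2}, the algorithm outputs \inacc\ with probability at most $0.04$.

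Now let the prediction and the hint be arbitrary. If $p=q$, each of the two tests rejects with probability at most $0.01$. Suppose instead that $\|p-q\|_1>2\epsilon$. If $\|p-q\|_2^2\ge\epsilon^22^{-J}/200$, the test in Line~\ref{line:sparse} rejects with probability at least $0.98$. Otherwise, consider $S_j=\sum_{i\in T_j}|p_i-q_i|$. It has mean more than $2\epsilon\rho_j$ and variance at most $\rho_j\|p-q\|_2^2$. By Chebyshev's inequality,
\[
\Pr\big[\exists j\in[J]:S_j<\epsilon\rho_j\big]\le\sum_{j=1}^J\frac{2^{j-J}}{200}\le0.01.
\]
Outside this event, every hint that passes Line~\ref{line:size} yields flattened vectors at $\ell_2$-distance at least $\epsilon\rho_j/\sqrt{M_j}$. Line~\ref{line:final} then accepts with probability at most $0.01$.

\paragraph{Analysis of sample complexity:} Line~\ref{line:sparse} uses $O(2^J/\epsilon^2)=O(s_0)$ samples, since $2^J\le\sqrt R\le\sqrt n$. Since $B_j\ge\rho_j/n$, Line~\ref{line:final} uses $O\big(n\sqrt{B_j}/(\rho_j\epsilon^2)\big)$ samples. For every $j$, we have $1/(\rho_jn)\le\sqrt R/n=\alpha^2/(b\sqrt R)$. Therefore
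\[
\frac{B_j}{\rho_j^2}=O\Big(\frac{w^2}{K}+\frac{\alpha^2}{b\sqrt R}\Big)=O\Big(\frac{\alpha^2}{bL^2}\Big),
\]
and Line~\ref{line:final} uses $O(s_b/L)$ samples.
\end{proof}

\subsection{Lower bounds for closeness testing with hints}\label{sec:LB}
The seeded and unseeded lower bounds use the same random $p$. They differ in which elements of $q$ are perturbed. We give the main argument here, and prove its three lemmas in Sections~\ref{sec:erasure}--\ref{sec:hybyes}.

\begin{proposition}\label{prop:LB}
There is an absolute constant $c>0$ for which the following holds. Let $\epsilon\le10^{-3}$, and let $s$ be an integer with $s_0\le s\le c\min(s_\alpha,s_b)$.
\begin{enumerate}
\item[(a)] If $s\le c\,s_b/L$, there is no $(\alpha,\epsilon,b)$-trusting tester with $s$ samples.
\item[(b)] If $s^5\le c\,s_\alpha^3s_b^2/L^2$, there is no unseeded $(\alpha,\epsilon,b)$-trusting tester with $s$ samples.
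\end{enumerate}
\end{proposition}

\begin{proof}
Suppose such a tester exists. We fix a large constant $C$, and then take $c$ small enough in terms of $C$. The notation $O(\cdot)$ hides absolute constants, while $O_C(\cdot)$ may depend on $C$. Since $s_0\le cs_\alpha\le cs_0n^{1/6}$, we have $n\ge c^{-6}$, so $n$ is as large as we need.

\paragraph{Setting up parameters:} Let
\[
Q=(s/s_0)^2\ge1,\qquad a=\alpha/300,\qquad\beta=125\,\epsilon\le1/8,\qquad\lambda=2s/n.
\]
Let $J$ be the least positive integer with $J2^J\ge CQ$, so that $J2^J\le4CQ$. Each \emph{level} $l\in\{0,\dots,J\}$ has a height $h_l$ and a probability $\pi_l$. For $l\ge1$ they are
\[
h_l=\frac{J2^l}{a},\qquad\pi_l=\frac{a}{Jh_l}+\frac{a}{h_J},
\]
and we set $h_0=1$ and $\pi_0=1-\sum_{l\ge1}\pi_l$. These definitions give
\begin{equation}\label{eq:mass}
\sum_{l\ge1}\pi_lh_l\le3a=\frac{\alpha}{100},\qquad\sum_{l\ge1}\pi_l\le\frac{3a}{h_1}\le\frac1{60000},\qquad\pi_0>\pi_1>\dots>\pi_J,
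\end{equation}
and, for all $0\le l\le J$,
\begin{equation}\label{eq:levels}
\pi_lh_l^2\ge2^{l-1},\qquad2^l\pi_l\ge\frac{a^2}{J^2},\qquad\pi_Jh_J^2\ge CQ,\qquad\pi_J\ge\frac{a^2}{4CQ}.
\end{equation}
Let $\gamma=3\lambda h_J$. In terms of the sample size,
\begin{equation}\label{eq:scales}
n\beta^4\lambda^2=O(Q),\qquad\gamma=O_C\big((s/s_\alpha)^3\big),\qquad\frac{bQ}{\alpha^2n}=\frac QR=(s/s_b)^2.
\end{equation}
In particular $Q\le R$, so $J=O_C(L)$. For small $c$ we also have $\gamma\le1/2$.

\paragraph{Constructing the distributions:} The prediction is $\hp=U_n$. Draw levels $\theta_1,\dots,\theta_n$ independently from $\pi$, and independently of the seed. Set $\tilde p_i=h_{\theta_i}/n$ and $p=\tilde p/\|\tilde p\|_1$. Let $A=(\omega,\Enc(p,\hp,\omega))$.

Let $V_1,\dots,V_n$ be uniform in $[0,1]$, independent of each other and of $(\theta,A)$. For $t\in[0,1]$, let $\theta^t$ be the vector $\theta$ in which coordinate $i$ is \emph{erased}, that is, replaced by $*$, if $V_i>t$. Define
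\[
\Phi_i(t)=I(\theta_i;\,A,\theta^t_{-i}),\qquad\Phi(t)=\sum_{i=1}^n\Phi_i(t).
\]

\begin{lemma}\label{lem:erasure}
Each $\Phi_i$ is non-decreasing, and $\Phi(1/2)\le2b$. Moreover, there is a $t\in[0,1/2-\gamma]$ with $\Phi(t+\gamma)-\Phi(t)\le8\gamma b$.
\end{lemma}

Fix such a $t$. We define the side information $F$, and a reference distribution $\sigma_i$ on levels for each element, according to the case that we are proving.
\begin{itemize}
\item In case (a), $F=A$ and $\sigma_i=\pi$.
\item In case (b), $F=(A,\theta^t)$ and $\sigma_i$ is the conditional distribution of $\theta_i$ given $F$.
\end{itemize}
Call $i$ \emph{good} if $\sigma_i(l)\ge\pi_l/2$ for every $l$. The set of good elements is determined by $F$. In case (a), every element is good.

We consider two experiments. In $\Yes$, we set $\tilde q=\tilde p$. In $\No$, each good $i$ with $\theta_i=0$ independently joins a set $S_+$ with probability $1/(16\sigma_i(0))$, joins a set $S_-$ with the same probability, and otherwise joins neither. This probability lies in $[1/16,1/4]$. We set $\tilde q_i=(1\pm\beta)/n$ for $i\in S_\pm$, and $\tilde q_i=\tilde p_i$ for all other $i$. In both experiments, $q=\tilde q/\|\tilde q\|_1$.

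The pair $(p,q)$ is independent of the seed. In case (a) its construction does not use $F$, and in case (b) the seed is constant.

\paragraph{Distances between the distributions:} The variable $\|\tilde p\|_1-1$ is non-negative, and by~\eqref{eq:mass} its mean is at most $\alpha/100$. So with probability at least $0.99$ we have $\|\tilde p\|_1\le1+\alpha$. Then $p_i\ge1/((1+\alpha)n)$ for all $i$, which implies $\tv{p-\hp}\le\alpha$.

Next we count the good elements in case (b). If $i$ is not good, Fact~\ref{fct:divergences} gives $\KL(\sigma_i\|\pi)\ge(1-2^{-1/2})^2\pi_J\ge\pi_J/12$. The sum of $\KL(\sigma_i\|\pi)$ over the erased elements has mean $(1-t)\Phi(t)\le2b$. By~\eqref{eq:levels} and~\eqref{eq:scales}, the expected number of erased elements that are not good is at most
\[
\frac{24b}{\pi_J}=O_C\big((s/s_b)^2\big)\cdot n\le\frac{n}{20000}.
\]
By~\eqref{eq:mass} and Markov's inequality, these elements and the elements of non-zero level number at most $n/100$ in total, with probability at least $0.99$. Since $t\le1/2$ and $n$ is large, at least $0.4n$ elements are erased with probability at least $0.99$. Thus, with probability at least $0.98$, at least $n/3$ elements are good and at level $0$. In case (a), the same conclusion follows from~\eqref{eq:mass} alone.

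Given this event, in $\No$ both $S_+$ and $S_-$ have size at least $n/60$ with probability at least $0.99$. Suppose also that $\|\tilde p\|_1\le2$. If $\|\tilde q\|_1\le\|\tilde p\|_1$, then
\[
q(S_+)-p(S_+)\ge\frac{\tilde q(S_+)-\tilde p(S_+)}{\|\tilde p\|_1}\ge\frac{\beta}{120}>\epsilon.
\]
Otherwise, the same bound holds for $p(S_-)-q(S_-)$. Altogether, with probability at least $0.96$ in $\No$, the prediction is accurate and $\tv{p-q}>\epsilon$.

\paragraph{Proof of indistinguishability:} Given everything above, draw independent Poisson counts $X_i$ and $Y_i$ with means $2s\tilde p_i$ and $2s\tilde q_i$. Let $W_i=(X_i,Y_i)$. We also write $\Yes$ and $\No$ for the distributions of $(F,W)$ in the two experiments.

Let $P_l$ be the distribution of two independent Poisson variables of mean $\lambda h_l$. Two outcomes matter most: $\zero=(0,0)$, an unseen element, and $\two=(0,2)$, a collision in $q$. Since $\lambda h_l\le\gamma/3\le1/6$, we have
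\begin{equation}\label{eq:poisson}
P_l(\two)\ge\frac{(\lambda h_l)^2}{4},\qquad P_l(\zero)-P_l(\two)\ge1-\gamma.
\end{equation}

The pair $(\theta,F)$ has the same distribution in both experiments, and given $(\theta,F)$ the $W_i$ are independent. In $\Yes$, the distribution of $W_i$ is $P_{\theta_i}$. The same holds in $\No$, except that a good element at level $0$ has the distribution
\begin{equation}\label{eq:no}
P_0(x,y)\Big(1+\frac{r(y)}{8\sigma_i(0)}\Big),\qquad r(y)=\frac{(1+\beta)^ye^{-\beta\lambda}+(1-\beta)^ye^{\beta\lambda}}{2}-1.
\end{equation}
For $|\xi|\le1/8$, the second derivative of $\xi\mapsto(1+\xi)^ye^{-\xi\lambda}$ has absolute value at most $2(3/2)^y(y+1)^2\le2\cdot6^y$. Also, $r(0)=\cosh(\beta\lambda)-1$ and $r(1)=r(0)-\beta\sinh(\beta\lambda)$. Hence
\begin{equation}\label{eq:r}
|r(y)|\le6^y\beta^2,\qquad|r(0)|=O(\beta^2\lambda^2),\qquad|r(1)|=O(\beta^2\lambda).
\end{equation}
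Let $d=P_0(\two)\,r(2)/8$, so that
\begin{equation}\label{eq:d}
|d|\le\tfrac94\beta^2\lambda^2\le\lambda^2/24.
\end{equation}
Let $\Delta$ be the signed measure with mass $d$ at $\two$ and mass $-d$ at $\zero$.

We define a third experiment, $\Hyb$. It is the same as $\Yes$, except that for good $i$ the conditional distribution of $W_i$ is
\begin{equation}\label{eq:hyb}
P_0+\frac{\Delta}{\sigma_i(0)}\quad\text{if }\theta_i=0,\qquad\qquad P_J-\frac{\Delta}{\sigma_i(J)}\quad\text{if }\theta_i=J.
\end{equation}
These are probability distributions, because~\eqref{eq:levels}, \eqref{eq:poisson}, and~\eqref{eq:d} give $\sigma_i(l)P_l(\zero)\ge\sigma_i(l)P_l(\two)\ge\lambda^2/16\ge|d|$. The experiment $\Hyb$ need not correspond to sampling from any pair of distributions. We show that it is close to both of the others.

\begin{lemma}\label{lem:hybno}
$\KL(\Hyb\,\|\,\No)=O(1/C)$.
\end{lemma}

\begin{lemma}\label{lem:hybyes}
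$\KL(\Hyb\,\|\,\Yes)$ is $O\big(J^2(s/s_b)^2\big)$ in case (a), and $O\big(\gamma J^2(s/s_b)^2\big)$ in case (b).
\end{lemma}

By~\eqref{eq:scales}, the bound $J=O_C(L)$, and our assumptions on $s$, the bound in Lemma~\ref{lem:hybyes} is $O_C(c)$ in both cases. We choose $C$, and then $c$, so that both divergences are at most $0.02$. Pinsker's inequality and the triangle inequality give $\tv{\Yes-\No}\le0.2$.

\paragraph{Deriving a contradiction:} Given $(F,W)$, put each of the two multisets described by $W$ in random order. Run the tester on the first $s$ elements of each, with the seed and the hint in $A$. Given $(\tilde p,\tilde q,F)$, the two lists are i.i.d.\ samples from $p$ and $q$ whose lengths are independent Poisson variables of mean at least $7s/4$. Since $s\ge s_0\ge10^6$, both lists are long enough with probability at least $0.99$.

By Definition~\ref{def:trusting}, this procedure accepts with probability at least $2/3-0.02$ in $\Yes$, and at most $1/3+0.05$ in $\No$. The difference exceeds $0.2$, which is a contradiction.
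\end{proof}

\subsubsection{The information in a hint under erasures}\label{sec:erasure}

\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
For $t\le t'$, the vector $\theta^t_{-i}$ is obtained from $\theta^{t'}_{-i}$ by further independent erasures. Therefore
\begin{equation}\label{eq:increment}
\Phi_i(t')-\Phi_i(t)=I\big(\theta_i;\,\theta^{t'}_{-i}\mid A,\theta^t_{-i}\big)\ge0.
\end{equation}
Fix distinct values $V_1,\dots,V_n$, and apply the chain rule in increasing order of $V_i$. Since the levels are independent,
\[
I(\theta;A)=\sum_iI\big(\theta_i;\,A,(\theta_k)_{k:V_k<V_i}\big).
\]
Now average over $V$. Given $V_i=t$, the $i$-th term has mean $\Phi_i(t)$. Hence $\int_0^1\Phi(t)\,dt=I(\theta;A)$. This is at most $b$, because the seed is independent of $\theta$ and the hint has $b$ bits. Monotonicity gives $\Phi(1/2)\le2b$.

Finally, $[0,1/2]$ contains $\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma)$ consecutive intervals of length $\gamma$. On one of them, $\Phi$ increases by at most $8\gamma b$.
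\end{proof}

\subsubsection{Reducing the perturbation to extra collisions}\label{sec:hybno}

\begin{proof}[Proof of Lemma~\ref{lem:hybno}]
We may reveal $\theta$, since this can only increase the divergence. Given $(\theta,F)$, both experiments are product distributions. They differ only at good elements of levels $0$ and $J$, and we bound the divergence at each of these by the $\chi^2$-divergence.

At level $0$, the distribution~\eqref{eq:no} is pointwise at least $P_0/2$, because $r\ge-1$ and $\sigma_i(0)\ge1/4$. By the choice of $d$, it agrees with~\eqref{eq:hyb} at $\two$. The $\chi^2$-divergence is therefore
\[
O\Big(\frac{d^2}{P_0(\zero)}+\sum_{(x,y)\ne\two}P_0(x,y)\,r(y)^2\Big).
\]
The first term is $O(\beta^4\lambda^4)$. We bound the sum with~\eqref{eq:r}. The outcomes with $y=0$ contribute $O(\beta^4\lambda^4)$, and those with $y=1$ contribute $O(\lambda\cdot\beta^4\lambda^2)$. Those with $y=2$ have $x\ge1$, so they contribute $O(\beta^4\lambda^3)$. The rest contribute at most $\beta^4\sum_{y\ge3}(36\lambda)^y/y!=O(\beta^4\lambda^3)$.

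At level $J$, by~\eqref{eq:poisson} and~\eqref{eq:d}, the $\chi^2$-divergence is
\[
\frac{d^2}{\sigma_i(J)^2}\Big(\frac1{P_J(\zero)}+\frac1{P_J(\two)}\Big)=O\Big(\frac{\beta^4\lambda^2}{\pi_J^2h_J^2}\Big).
\]
The expected number of elements at level $J$ is $n\pi_J$. Summing over the elements, we obtain
\[
\KL(\Hyb\,\|\,\No)=O\Big(n\beta^4\lambda^2\Big(\lambda+\frac1{\pi_Jh_J^2}\Big)\Big)=O(1/C).
\]
The last step uses~\eqref{eq:levels}, \eqref{eq:scales}, and $\lambda\le1/h_J\le1/(CQ)$.
\end{proof}

\subsubsection{Moving collisions across the levels}\label{sec:hybyes}

\begin{proof}[Proof of Lemma~\ref{lem:hybyes}]
We attach a tag $D_i\in\{0,1,\dots,J\}$ to each element, where $0$ means untagged, and bound the divergence with the tags revealed. Write $Z_i=(D_i,W_i)$. In both experiments, the $Z_i$ are independent given $(\theta,F)$.

\paragraph{Construction of the tags:} If $i$ is not good, then $D_i=0$ and $W_i$ has distribution $P_{\theta_i}$. For $j\in[J]$, let $\nu_j=2^j\lambda^2/24$. A good element $i$ at level $l$ receives each tag $j\in\{l,l+1\}\cap[J]$ with probability $\nu_j/\sigma_i(l)$, and is otherwise untagged. By~\eqref{eq:levels} and~\eqref{eq:poisson}, its probability $\phi$ of being tagged satisfies
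\begin{equation}\label{eq:tagprob}
\phi\le\frac{2^l\lambda^2/8}{\pi_l/2}\le\frac{(\lambda h_l)^2}{2}\le2P_l(\two).
\end{equation}
In both experiments, the outcome $Z_i=(0,w)$ has probability $P_l(w)-\phi/2$ if $w\in\{\zero,\two\}$, and $P_l(w)$ otherwise. These numbers are non-negative by~\eqref{eq:poisson} and~\eqref{eq:tagprob}. If $D_i=j\ge1$, then $W_i\in\{\zero,\two\}$, and the probability of $\two$ is
\[
\frac12\quad\text{in }\Yes,\qquad\frac12+\frac d{\nu_j}\quad\text{in }\Hyb\text{ if }l=j-1,\qquad\frac12-\frac d{\nu_j}\quad\text{in }\Hyb\text{ if }l=j.
\]
These lie in $[0,1]$ by~\eqref{eq:d}.

Forgetting the tags recovers the original experiments. This is immediate for $\Yes$. In $\Hyb$, tag $l+1$ adds $\Delta/\sigma_i(l)$ to $P_l$, and tag $l$ subtracts it. For $0<l<J$ the two changes cancel, and for $l\in\{0,J\}$ we get~\eqref{eq:hyb}.

\paragraph{Reduction to single elements:} Let $S$ consist of $F$, all the tags, and the counts of the untagged elements. It has the same distribution in both experiments. In $\Yes$, given $S$, the counts of the tagged elements are independent and uniform on $\{\zero,\two\}$. From here on, all expectations and information quantities refer to $\Hyb$. We have
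\begin{align}
\KL(\Hyb\,\|\,\Yes)&\le\ln2\cdot\E\big[\#\{i:D_i\ne0\}\big]-H(W\mid S)\notag\\
&\le\sum_i\Big(\ln2\cdot\Pr[D_i\ne0]-H(W_i\mid S,W_{-i})\Big)\le\sum_i\E\big[4\delta_i^2\big].\label{eq:single}
\end{align}
Here $\delta_i=\Pr[W_i=\two\mid F,Z_{-i},D_i]-\frac12$ if $i$ is tagged, and $\delta_i=0$ otherwise. The second inequality holds by the chain rule and because conditioning reduces entropy. For the third, $S$ determines $W_i$ when $i$ is untagged. When $i$ is tagged, conditioning on $(S,W_{-i})$ is the same as conditioning on $(F,Z_{-i},D_i)$, and a coin of probability $\frac12+\delta$ has entropy at least $\ln2-4\delta^2$.

\paragraph{The contribution of one element:} Condition on $(F,Z_{-i})$, and suppose $i$ is good. Let $\sigma_i'$ be the resulting distribution of $\theta_i$, and let $v_l=\sigma_i'(l)/\sigma_i(l)$. Since $Z_i$ is independent of $Z_{-i}$ given $(\theta,F)$, tag $j$ has probability $\nu_j(v_{j-1}+v_j)$. Given this tag,
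\[
\delta_i=\frac{d}{\nu_j}\cdot\frac{v_{j-1}-v_j}{v_{j-1}+v_j}.
\]
For non-negative $v,v'$ that are not both zero,
\[
\frac{(v-v')^2}{v+v'}\le2\big(\sqrt v-\sqrt{v'}\big)^2\le4\big(\sqrt v-1\big)^2+4\big(\sqrt{v'}-1\big)^2.
\]
For $l\in\{j-1,j\}$, \eqref{eq:mass} and~\eqref{eq:levels} give $\nu_j\sigma_i(l)\ge\nu_j\pi_j/2\ge\lambda^2a^2/(48J^2)$. This bound is the same for every $j$, which is the purpose of our choice of $\pi$. Therefore
\begin{align*}
\E\big[4\delta_i^2\mid F,Z_{-i}\big]&\le\sum_{j=1}^J\ \sum_{l\in\{j-1,j\}}\frac{16d^2}{\nu_j}\big(\sqrt{v_l}-1\big)^2\\
&\le\eta\sum_{l=0}^J\Big(\sqrt{\sigma_i'(l)}-\sqrt{\sigma_i(l)}\Big)^2\le\eta\,\KL(\sigma_i'\,\|\,\sigma_i).
\end{align*}
The last step is Fact~\ref{fct:divergences}, and by~\eqref{eq:scales} and~\eqref{eq:d},
\[
\eta:=\frac{1536\,d^2J^2}{\lambda^2a^2}=O\Big(\frac{QJ^2}{\alpha^2n}\Big)=O\Big(\frac{J^2(s/s_b)^2}{b}\Big).
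\]
If $i$ is not good, then $\delta_i=0$ and the same bound holds trivially. By~\eqref{eq:single}, it remains to show that
\[
\Psi:=\sum_i\E\big[\KL(\sigma_i'\,\|\,\sigma_i)\big]
\]
is at most $2b$ in case (a), and at most $8\gamma b$ in case (b).

\paragraph{What the other elements reveal:} By~\eqref{eq:poisson} and~\eqref{eq:tagprob}, each $Z_k$ equals $(0,\zero)$ with probability at least $1-\gamma$, whatever $(\theta,F)$ is. Suppose that we know $F$, and that we are shown $\theta_k$ with a probability $\gamma'\ge\gamma$, independently of its value. Then we can generate $Z_k$ as follows. If $\theta_k$ is not shown, we output $(0,\zero)$. If it is shown, we take the conditional distribution of $Z_k$, remove mass $1-\gamma'$ from $(0,\zero)$, divide by $\gamma'$, and sample from the result.

In case (a), this generates $Z_{-i}$ from $(A,\theta^\gamma_{-i})$. By data processing and Lemma~\ref{lem:erasure},
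\[
\Psi=\sum_iI(\theta_i;\,A,Z_{-i})\le\Phi(\gamma)\le2b.
\]

In case (b), the coordinates that are not erased in $\theta^t$ are part of $F$. Given $(\theta,F)$, each of the others is shown in $\theta^{t+\gamma}$ independently with probability $\gamma/(1-t)\ge\gamma$. So we can generate $Z_{-i}$ from $(F,\theta^{t+\gamma}_{-i})$. Also, $F$ determines $\theta_i$ unless $i$ is erased. By data processing and~\eqref{eq:increment},
\[
\E\big[\KL(\sigma_i'\,\|\,\sigma_i)\big]=I(\theta_i;Z_{-i}\mid F)\le I\big(\theta_i;\theta^{t+\gamma}_{-i}\mid F\big)=(1-t)\big(\Phi_i(t+\gamma)-\Phi_i(t)\big).
\]
Summing over $i$ and using the choice of $t$ gives $\Psi\le8\gamma b$.
\end{proof}

\appendix
\section{Background and existing results}\label{sec:background}

\subsection{The \texorpdfstring{$\ell_2$}{l2} test}\label{sec:l2}
The following is the analysis of~\cite{CDVV}, preceded by a collision count that checks the norm.

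\begin{proof}[Proof of Fact~\ref{fct:l2}]
Let $k=C_0(1/\sqrt B+\sqrt B/\zeta^2)$ for a large constant $C_0$. By the AM--GM inequality, $k\ge2C_0/\zeta$. Draw a Poisson number of samples, of mean $k$, from each distribution. If either number exceeds $1000k$, output \inacc\ instead; this has probability at most $0.002$. Let $X_i$ and $Y_i$ be the counts on the given subset, and set
\[
G=\sum_iX_i(X_i-1),\qquad Z=\sum_i\big((X_i-Y_i)^2-X_i-Y_i\big).
\]
Output \inacc\ if $G>2k^2B$. Otherwise, reject if $Z>k^2\zeta^2/2$, and accept if not.

With $v=k\|x\|_2$, the Poisson moments give $\E G=v^2$ and $\Var\,G\le4v^3+2v^2$. Since $k\sqrt B\ge C_0$, Chebyshev's inequality shows that, except with probability $O(1/C_0)$, the norm check passes when $\|x\|_2^2\le B$ and fails when $\|x\|_2^2\ge4B$.

It remains to consider $\|x\|_2\le2\sqrt B$. Let $f=\|x-y\|_2$, so that $\|x+y\|_2\le4\sqrt B+f$. Then $\E Z=k^2f^2$, and
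\begin{align*}
\Var\,Z&=\sum_i\Big(4k^3(x_i-y_i)^2(x_i+y_i)+2k^2(x_i+y_i)^2\Big)\\
&\le4k^3f^2\big(4\sqrt B+f\big)+2k^2\big(4\sqrt B+f\big)^2.
\end{align*}
If $f=0$, this is at most $32(k^2\zeta^2)^2/C_0^2$. If $f\ge\zeta$, then $4\sqrt B+f\le5kf^2/C_0$, so the variance is $O((\E Z)^2/C_0)$. In both cases, $Z$ falls on the wrong side of the threshold with probability $O(1/C_0)$.
\end{proof}

\subsection{Useful facts}

\begin{fact}[\cite{AIRS}, after a constant number of repetitions]\label{fct:AIRS}
There is an algorithm that uses no hint and no seed, draws $O(s_0+s_\alpha)$ samples, and satisfies the three conditions of Definition~\ref{def:hinted}.
\end{fact}

\begin{fact}[\cite{Pan08}]\label{fct:Paninski}
For $n\ge2$ and $\epsilon\le10^{-3}$, distinguishing $q=U_n$ from $\tv{q-U_n}>\epsilon$ with probability at least $2/3$ requires $\Omega(\sqrt n/\epsilon^2)$ samples from $q$.
\end{fact}

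\begin{fact}[{See~\cite[Section 2.4]{Tsy09}}]\label{fct:divergences}
Any two distributions $P$ and $P'$ satisfy Pinsker's inequality, $2\tv{P-P'}^2\le\KL(P\|P')$. If they are discrete, then also
\[
\sum_w\Big(\sqrt{P(w)}-\sqrt{P'(w)}\Big)^2\le\KL(P\|P')\le\chi^2(P\|P'):=\sum_w\frac{(P(w)-P'(w))^2}{P'(w)}.
\]
\end{fact}

\end{document}
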